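\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\emp}{\varnothing}

\title{Prediction-Powered Inference for Every Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
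Debiased machine learning predictions can make a small labeled sample behave like a much larger one. This is known for means, M-estimators, and other asymptotically linear statistics. We show that the gain extends to \emph{every} estimator. Suppose that a predictor leaves at most a fraction $\eps$ of the variance of any average unexplained. For averages, $n$ labeled and $N$ unlabeled points are then worth $\neff=(\eps/n+(1-\eps)/(n+N))^{-1}$ gold-standard records. We introduce \emph{lifting}, an explicit transformation that turns any estimator for $\neff$ gold-standard records into an estimator for the available data. Under independent labeling, the result has exactly the same bias and no larger variance. This holds at every sample size and in any dimension, with no smoothness condition. The predictor can be trained sequentially on the same data, with no stability condition. A second form of lifting does the same for any estimator designed for the Gaussian limit of the debiased mean, under a second-moment bound alone. We prove that the exchange rate $\neff$ is sharp problem by problem in local models of any dimension. We also show that no synthetic dataset can deliver the same guarantee, and that any black-box method needs a number of calls to the estimator that is exponential in the number of observed prediction errors.
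\end{abstract}

\section{Introduction}

Researchers who cannot afford many gold-standard labels often have a model predict the rest. Prediction-powered inference \cite{ppi} makes this legitimate by using the available labels to remove the bias of the predictions. Cross-prediction, due to Zrnic and Cand\`es \cite{cross}, lets the same labels train the model as well. The benefit is commonly reported as an effective sample size. If the model leaves a fraction $\eps$ of the variance unexplained and unlabeled data are plentiful, then $n$ labels do the work of about $n/\eps$.

The theory behind this statement is a theory of averages. It covers a fixed-dimensional M-estimator because such an estimator is an average to first order. Many analyses are not of this kind. Examples include variable selection, adaptive nonparametric regression, clustering, estimation of distances between distributions on large alphabets, and fitting a neural network. For these, a larger sample reduces bias as well as variance, and it can make an impossible task possible. It is natural to ask whether the effective sample size is a feature of averages or a feature of the data. Can one really do with $n$ labels and a predictor what one could have done with $n/\eps$ labels?

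We show that one can, for all problems with squared-error loss in a Hilbert space and, up to a factor of four in the error probabilities, for all tests and confidence sets. The main theorem can be summarized as follows:
\begin{center}
\emph{Whatever factor predictions gain for all averages, they gain for all estimators.}
\end{center}
As an illustration, suppose that a binary label is read from a document by a classifier and then related to tabular covariates. Suppose that, at every value of the covariates, the label has variance at least $0.2$ and the classifier errs at most $2\%$ of the time. Then $1{,}000$ labeled and a million unlabeled documents are as good as about $9{,}900$ hand-labeled records. This holds for any number of covariates, any estimand, and any estimator that one would have applied to those records.

The construction, which we call \emph{lifting}, starts by running the estimator on imputed data. It then corrects for each observed prediction error, for each pair of errors, for each triple, and so on. The weights in this expansion are signed and grow exponentially. Nevertheless, the variance of the sum never exceeds that of the original estimator (Theorem~\ref{thm:gold}).

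The same principle gives a finite-sample counterpart of the central limit theorem in \cite{cross}. Any estimator designed for a Gaussian observation of the debiased mean can be matched on the actual data, in any dimension and under a second-moment bound alone (Theorem~\ref{thm:gauss}). No Gaussian approximation is involved, and none needs to hold.

Two further results mark the limits of the approach. The exchange rate cannot be improved, even for a single problem, in models that are close to a fixed distribution in density ratio (Theorem~\ref{thm:converse}). And although lifting takes polynomial time for several standard families of estimators, every method that treats the estimator as a black box has exponential cost in the worst case (Theorem~\ref{thm:query}).

The generality has one more price. The intervals in \cite{cross} are asymptotically valid however poor the predictions are. Lifting preserves the mean of a bounded estimator for every predictor, and point estimation can adapt to an unknown $\eps$. Our confidence sets, however, require an upper bound on $\eps$.

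\section{Problem setup}

There are $L$ i.i.d.\ units $(X_i,Y_i)$. Each is labeled independently with probability $p\in(0,1)$, and $R_i\in\{0,1\}$ indicates whether it is. The observation $O_i$ consists of $X_i$, $R_i$, and, when $R_i=1$, the label $Y_i$. We write $n=pL$ and $N=L-n$ for the expected numbers of labeled and unlabeled units. Corollary~\ref{cor:fixed} treats fixed sample sizes.

An analysis does not usually operate on the raw features, such as images or text. It operates on a \emph{record} $W\in\W$, for instance the label together with a set of covariates. We let $W$ be drawn from a known kernel $\kappa(\cdot\mid X,Y)$; most often $W$ is simply a function of $(X,Y)$. A \emph{predictor} is a kernel $q(\cdot\mid X)$ on $\W$. A model $f$ that predicts labels gives the predictor $q(\cdot\mid x)=\kappa(\cdot\mid x,f(x))$. For a function $g$ on $\W$, we write $\kappa g(X,Y)$ and $qg(X)$ for its averages under the two kernels.

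Our benchmark is a \emph{gold-standard dataset at rates} $\pi_1,\dots,\pi_L$. This is a vector $B=(B_1,\dots,B_L)$ of independent slots. Slot $i$ holds a draw from the law of $W$ with probability $\pi_i$ and is otherwise empty, $B_i=\emp$. When all rates equal $\pi$, it is an i.i.d.\ sample of expected size $\pi L$. The labeled data form such a dataset at rate $p$, and we are interested in $\pi\gg p$.

An \emph{estimator} is any measurable function $T(B)$ with values in a separable Hilbert space $\Hs$. It may be a number, a vector, or a fitted function in $L^2$. We write $\Var(T)=\E\|T-\E T\|^2$. A randomized estimator can be replaced by its average over the random seed, which does not increase its risk. All spaces are standard Borel.

The goal is to compute from $O_1,\dots,O_L$ an estimator that is as accurate as $T(B)$.

\subsection{Related work}

\textbf{Prediction-powered inference.} The methods of \cite{ppi,ppipp,cross} treat M-estimation. Later work accommodates more general estimators through resampling \cite{ppboot,psps} or influence functions \cite{zou}, and studies first-order efficiency \cite{leekim,calibeat}. To our knowledge, the general-purpose efficiency guarantees in this literature all rest on asymptotic linearity or normality. Kim et al.\ \cite{kimU} go beyond averages by treating semi-supervised U-statistics of fixed order. Our results place no restriction on the estimator beyond a finite second moment.

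\textbf{Unbiased estimation with signed weights.} For a single unit, our correction is the augmented inverse-probability weighting of \cite{rrz}. Its higher-order terms resemble higher-order influence functions \cite{hoif}, taken here to all orders. Products of signed weights also appear in Good--Toulmin extrapolation \cite{goodtoulmin}, the Poisson estimator of an exponential \cite{beskos}, and quantum error cancellation \cite{temme}. In these settings the variance can grow exponentially. We show that the accuracy condition for averages is exactly what prevents this.

\textbf{Comparison of experiments.} The classical way to show that one experiment is as good as another is to simulate the second from the first \cite{blackwell}. This is the approach of asymptotic equivalence \cite{brownlow,nussbaum} and of sample amplification \cite{axelrod}, which restrict smoothness or dimension. Theorem~\ref{thm:query} shows that simulation is impossible in our setting. The closest idea to ours is the weaker \emph{less noisy} order between channels \cite{korner}, which is characterized by $\chi^2$-divergences \cite{makur} and is preserved under products \cite{polyanskiywu}. That theory motivated our approach. Our comparison is witnessed by an explicit linear map that depends on neither a prior nor a model.

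\textbf{Gaussian behavior under weak moments.} Particular estimators are known to attain Gaussian rates for means and regressions with heavy-tailed data \cite{catoni,lugosi}. Theorem~\ref{thm:gauss} transfers every estimator from the Gaussian model. Its proof uses the classical fact that Gaussian and Poisson chaos have the same Hilbert space structure \cite{janson,lastpenrose}. Comparisons of a similar flavor underlie the universality results of \cite{kunisky} for low-degree tests.

\textbf{Training on the inference data.} Cross-prediction trains on all other folds and assumes that the learner is stable. We train on earlier folds only and use a martingale argument, as in online one-step estimation \cite{luedtke}.

\section{Lifting}

\subsection{Lifting for mean estimation}

To estimate $\E[g(W)]$, the familiar debiased estimator is
\begin{equation}\label{eq:mean}
\frac1L\sum_{i=1}^L\Big\{qg(X_i)+\frac{R_i}{p}\big(\kappa g(X_i,Y_i)-qg(X_i)\big)\Big\}.
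\end{equation}
It is unbiased, and its variance is $L^{-1}\{\Var(\kappa g)+\frac{1-p}{p}\E[(\kappa g-qg)^2]\}$. This suggests how to measure the quality of a predictor.

\begin{definition}\label{def:acc}
A predictor $q$ is \emph{$\eps$-accurate} if, for every bounded measurable $g:\W\to\R$,
\begin{equation}\label{eq:acc}
\E\big[(\kappa g(X,Y)-qg(X))^2\big]\le\eps\,\Var(g(W)).
\end{equation}
\end{definition}

For an $\eps$-accurate predictor, the variance of \eqref{eq:mean} is at most $\Var(g(W))/\neff$, where
\begin{equation}\label{eq:neff}
\neff=\pi^*L=\Big(\frac{\eps}{n}+\frac{1-\eps}{n+N}\Big)^{-1},
\qquad
\pi^*=\frac{p}{p+\eps(1-p)}.
\end{equation}
When $W$ is a function of $(X,Y)$, the converse also holds. In that case Definition~\ref{def:acc} says precisely that the effective sample size is at least $\neff$ for every average.

\subsection{General lifting}

Each summand in \eqref{eq:mean} is the integral of $g$ against a signed measure. We use this measure as a stand-in for the law of one gold-standard slot. Let $q_i$ be the predictor used for unit $i$, and set
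\begin{equation}\label{eq:Lambda}
\Lambda_i=(1-\pi_i)\,\delta_\emp+\pi_i\Big\{q_i(\cdot\mid X_i)+\frac{R_i}{p}\big(\kappa(\cdot\mid X_i,Y_i)-q_i(\cdot\mid X_i)\big)\Big\}.
\end{equation}
The \emph{lift} of an estimator $T$ is
\begin{equation}\label{eq:lift}
T^+=\int\!\cdots\!\int T(b_1,\dots,b_L)\,\Lambda_1(db_1)\cdots\Lambda_L(db_L).
\end{equation}
We integrate $b_1$ first and set a divergent integral to zero. The lift depends only on the observed data, the predictors, and the rates.

To interpret it, suppose that all rates equal $\pi$, that $W_i$ is a function of $(X_i,Y_i)$, and that the predictor outputs a single record $\hat W_i$. Let $\hat B$ be the imputed dataset that keeps each $\hat W_i$ with probability $\pi$. Let $\mathcal M=\{i:R_i=1,\ W_i\ne\hat W_i\}$ be the set of observed errors. Write $\Delta_iT$ for the value of $T$ with $W_i$ in slot $i$ minus its value with $\hat W_i$ in slot $i$. Expanding the product in \eqref{eq:lift} gives
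\begin{equation}\label{eq:expansion}
T^+=\sum_{A\subseteq\mathcal M}\Big(\frac\pi p\Big)^{|A|}\,
\E\Big[\Big(\prod_{i\in A}\Delta_i\Big)T(\hat B)\,\Big|\,\text{data}\Big].
\end{equation}
The term $A=\emptyset$ treats the predictions as if they were true. The singletons give the usual debiasing step, and for an average all other terms vanish. For a general estimator, the remaining terms account for interactions among the errors.

\section{Comparison with gold-standard data}

We allow $q_i$ to be trained on $O_1,\dots,O_{i-1}$ by an arbitrary randomized algorithm. Its accuracy is understood conditionally on the training. A pre-trained model is the special case $q_i\equiv q$.

\begin{theorem}[Lifting from gold-standard data]\label{thm:gold}
Fix rates $\pi_1,\dots,\pi_L\in[0,1]$.
\begin{enumerate}
\item[(a)] For any predictors and any bounded estimator $T$, we have $\E T^+=\E T(B)$.
\item[(b)] Let $\eps_1,\dots,\eps_L\geq 0$ and $\gamma\le1$ satisfy $\pi_i\big(1+\eps_i\frac{1-p}{p}\big)\le\gamma$ for all $i$. Let $\Ev$ be the event that $q_i$ is $\eps_i$-accurate for every $i$ with $\pi_i>0$. Then, for every square-integrable estimator $T$ and every $\theta\in\Hs$,
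\[
\E\big[\|T^+-\theta\|^2\,\one_\Ev\big]\le\|\E T(B)-\theta\|^2+\gamma\Var(T(B))\le\E\|T(B)-\theta\|^2 .
\]
If $\P(\Ev)=1$, then $\E T^+=\E T(B)$ and $\Var(T^+)\le\gamma\Var(T(B))$.
\end{enumerate}
\end{theorem}

For a single $\eps$-accurate predictor we may take $\pi_i=\pi^*$. The benchmark then has expected size $\neff$, the same number that \eqref{eq:neff} gives for averages. The comparison holds separately at each distribution for which the predictor is $\eps$-accurate. Hence the lift inherits the oracle inequalities and adaptivity of $T$, along with its worst-case risk.

When there is no pre-trained model, split the units into $K$ folds. Use the first fold for training only, by setting $\pi_i=0$ there, and predict on fold $k$ with a model trained on folds $1,\dots,k-1$. If that model is $\eps^{(k)}$-accurate, the benchmark has expected size
\[
\frac nK\sum_{k=2}^K\frac{1}{p+\eps^{(k)}(1-p)} .
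\]
For a learner whose accuracy converges to $\eps>0$, this is $(1-o(1))\neff$ when $K$ grows slowly. By convexity, one may also average the lifts over all rotations of the folds, with $\Ev$ the intersection of the corresponding events. Every label then serves both for training and for debiasing.

Lifting is linear and, when $\P(\Ev)=1$, does not increase the $L^2$ norm. So if $T$ is an average plus a remainder that is negligible in $L^2$, then $T^+$ is the corresponding debiased average \eqref{eq:mean} plus a remainder that is no larger. In such regular problems, lifting agrees to first order with the existing methods.

The random sample sizes are only a convenience.

\begin{cor}[Fixed sample sizes]\label{cor:fixed}
Suppose that we have exactly $n$ labeled and $N$ unlabeled points and a fixed predictor $q$. Let $\eps\le1$, $\delta\in(0,\frac12)$, and $m\le(1-2\delta)\neff$. For every estimator $T_m$ based on $m$ i.i.d.\ records there is an estimator $\hat T$ such that
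\[
\E\|\hat T-\theta\|^2\le\big(1-e^{-\delta^2n/4}\big)^{-2}\,\E\|T_m-\theta\|^2
\]
for every $\theta\in\Hs$ and every distribution under which $q$ is $\eps$-accurate.
\end{cor}

We now compute $\eps$ in three settings.

\subsection{Example: binary labels}\label{sec:binary}

Let $W=(V,Y)$, where $V$ is a function of $X$ and $Y\in\{0,1\}$. Let the predictor keep $V$ and draw the label with success probability $f(X)$. Every function of the record has the form $g(v,y)=a(v)+b(v)y$. Thus $\kappa g-qg=b(V)(Y-f(X))$, while $\Var(g(W))\ge\E[b(V)^2\Var(Y\mid V)]$. The predictor is therefore $\eps$-accurate as soon as
\[
\E\big[(Y-f(X))^2\mid V\big]\le\eps\,\Var(Y\mid V)\quad\text{almost surely.}
\]
Within this bound, the errors may depend on $V$ and $Y$ in any way. The dimension of $V$ plays no role. This gives the illustration in the introduction, with $\eps=0.1$.

\subsection{Example: large alphabets}

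Let $W$ be a function of $(X,Y)$ that takes $k$ values, and let the predictor output a single value $\hat W$. Suppose that misses and false alarms are rare relative to the size of each category:
\[
\P(W=w,\hat W\ne w)\le\eta\,\P(W=w),\qquad \P(\hat W=w,W\ne w)\le\eta\,\P(W=w).
\]
For centered $g$ we get $\E[(g(W)-g(\hat W))^2]\le2\E[(g(W)^2+g(\hat W)^2)\one\{W\ne\hat W\}]\le4\eta\Var(g(W))$. So we may take $\eps=4\eta$.

Consider the $\ell_1$ distance between the law of $W$ and a known distribution. From $m$ records, with $m\ge k/\log k$ and $\log m\asymp\log k$, it can be estimated with mean squared error $O(k/(m\log m))$ \cite{jiao}. This beats the plug-in estimator by a logarithmic factor. If $\eps\le 1$ and $\neff/2$ is in this range, Corollary~\ref{cor:fixed} gives error $O(k/(\neff\log\neff))$.

\subsection{Example: noisy and private records}

For a real-valued label, let $W=(V,Y+\tau Z)$ with $Z$ an independent standard normal, and suppose that $|Y-f(X)|\le D$. By Cauchy--Schwarz, $(\kappa g-qg)^2$ is at most the $\chi^2$-divergence of $q$ from $\kappa$ times the variance of $g$ under $\kappa$. Hence we may take $\eps=e^{D^2/\tau^2}-1$.

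Alternatively, let $\kappa$ be locally private, meaning that $\kappa(\cdot\mid x,y)\le e^a\kappa(\cdot\mid x',y')$ for all pairs of inputs. Each such distribution has a density between $e^{-a}$ and $e^a$ with respect to the law of $W$. Hence we may take $\eps=(e^a-e^{-a})^2\,\P(Y\ne f(X))$. Here only the overall error rate matters.

\section{Comparison with the Gaussian limit}

Definition~\ref{def:acc} asks for the same gain in every direction. We next give a version in which the analyst chooses the relevant averages and the gain may differ across them.

Let $\phi(X,Y)\in\R^d$ be any vector of statistics, with mean $\mu$, and let $\hat\phi(X)$ be a prediction of it, such as $\phi(X,f(X))$. In this section the numbers of labeled and unlabeled points are independent Poisson variables with means $n$ and $N$. Let $\Xi$ be the collection of the vectors
\[
\frac{\phi(X_i,Y_i)-\hat\phi(X_i)}{n}\quad\text{for labeled points},\qquad
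\frac{\hat\phi(\tilde X_j)}{N}\quad\text{for unlabeled points}.
\]
Their sum is the debiased estimator of $\mu$. Its covariance is
\[
S=\frac1n\,\E\big[(\phi-\hat\phi)(\phi-\hat\phi)^\top\big]+\frac1N\,\E\big[\hat\phi\hat\phi^\top\big].
\]
For fixed $d$, the central limit theorem lets us treat the sum as a Gaussian observation of $\mu$. For large $d$ or heavy tails, it can be far from Gaussian.

Fix a positive definite matrix $\Sigma$, and let $T(Z)$ be an estimator designed for $Z\sim\Nor(\mu,\Sigma)$. Let $F(u)$ be the mean of $T$ under $\Nor(u,\Sigma)$. This function is smooth even if $T$ is not. We define the lift by
\begin{equation}\label{eq:glift}
T^+=\Big[\prod_{\xi\in\Xi}\big(1+\xi^\top\nabla\big)F\Big](0).
\end{equation}

\begin{theorem}[Lifting from the Gaussian limit]\label{thm:gauss}
Suppose that $S\preceq\gamma\Sigma$ for some $\gamma\le1$. Then, for all $n,N,d$ and every estimator $T$ with $\E\|T(Z)\|^2<\infty$,
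\[
\E T^+=\E T(Z)\qquad\text{and}\qquad\Var(T^+)\le\gamma\Var(T(Z)).
\]
\end{theorem}

In particular, for every parameter set and every Hilbert-valued function of $\mu$, the minimax risk over distributions with $S\preceq\Sigma$ is at most the minimax risk in the Gaussian model.

The matrix $S$ has the form of the covariance in \cite{cross}, except that its second moments are uncentered. When $d=o(n)$ and $N\ge n$, the difference can be removed. Center both types of vectors at averages from a pilot sample of size $n_0$, with $d\ll n_0\ll n$, and shift the argument of $T$ accordingly. This leaves only a factor $1+O_P(d/n_0)$. Appendix~\ref{app:gauss} also covers fixed sample sizes and trained predictors.

\subsection{Example: linear regression}

Let $V\in\R^d$ be a function of $X$ whose second-moment matrix is known, and standardize so that $\E[VV^\top]=I$. The least-squares coefficient is $\beta=\E[VY]$. Take $\phi=VY$ and $\hat\phi=Vf(X)$. If $\E[(Y-f(X))^2\mid V]\le\tau^2$ and $\E[f(X)^2\mid V]\le\omega^2$, then
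\[
S\preceq\sigma^2I,\qquad \sigma^2=\frac{\tau^2}{n}+\frac{\omega^2}{N}.
\]
Every squared-error guarantee for the Gaussian sequence model at noise level $\sigma$ therefore holds for $\beta$, with the same constant. For instance, soft thresholding at $\sigma\sqrt{2\log d}$, with $d\ge 2$, satisfies the oracle inequality of \cite[Theorem~1]{dj}, and so does its lift:
\[
\E\|T^+-\beta\|^2\le(2\log d+1)\Big(\sigma^2+\sum_{j=1}^d\min(\beta_j^2,\sigma^2)\Big).
\]
This requires no linear model, no moments beyond the second, and no relation between $d$ and $n$.

\section{Inference and unknown accuracy}

Lifting can be applied to indicators, which transfers confidence sets and tests.

\begin{cor}[Confidence sets and other losses]\label{cor:inf}
Assume the conditions of Theorem~\ref{thm:gold}(b) with $\P(\Ev)=1$, or those of Theorem~\ref{thm:gauss}.
\begin{enumerate}
\item[(a)] Let $\C$ be any confidence set computed from the benchmark data, and set $\C^+=\{\theta:(\one\{\theta\in\C\})^+\ge\frac12\}$. For every $\theta$,
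\[
\P(\theta\notin\C^+)\le4\,\P(\theta\notin\C),\qquad\P(\theta\in\C^+)\le4\,\P(\theta\in\C).
\]
\item[(b)] Let $T$ take values in a set $\mathcal A$, and consider a loss of the form $\|\Phi(a)-\Phi(\theta)\|^2$ with $\Phi:\mathcal A\to\Hs$. If $\hat a$ minimizes $\|\Phi(a)-(\Phi\circ T)^+\|$ over $\mathcal A$, then its risk at every $\theta\in\mathcal A$ is at most four times that of $T$.
\end{enumerate}
\end{cor}

Starting from a set with coverage $1-\alpha/4$, part (a) gives coverage $1-\alpha$ in finite samples and at most four times the expected volume. The level $\alpha$ may be exponentially small. Part (b) covers the $0$--$1$ loss of model selection, as well as the Hamming, $\ell_1$, total variation, and squared Hellinger losses.

For point estimation, $\eps$ need not be known. We lift at a sequence of rates and choose among them by Lepski's method \cite{lepski}. The factor $\gamma$ in Theorem~\ref{thm:gold} makes the failure probabilities summable, so there is no logarithmic penalty.

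Fix a predictor. For each $j\ge0$ with $2^jp\le1$, let $T_j$ be an estimator for gold-standard data at rate $2^jp$, with a known bound $\E\|T_j-\theta\|^2\le r_j^2$. Let $U_0$ be $T_0$ applied to the labeled records, and let $U_j=T_j^+$ for $j\ge1$. Intersect the closed balls with centers $U_j$ and radii $(1+\sqrt{3/\alpha})\,r_j$ in the order $j=0,1,\dots$. Let $\hat\theta$ be any point of the last nonempty intersection.

\begin{cor}[Adaptation]\label{cor:adapt}
Suppose that the predictor is $\eps$-accurate for an unknown $\eps$. Let $j^*$ be the largest $j$ with $2^jn\le\max(n,\neff)$. With probability at least $1-\alpha$,
\[
\|\hat\theta-\theta\|\le2\big(1+\sqrt{3/\alpha}\big)\,r_{j^*}.
\]
The bound with $j^*=0$ holds for every predictor.
\end{cor}

\section{Optimality of the exchange rate}

For averages, $\neff$ is the natural benchmark. One might hope that other problems allow a better rate. The next theorem shows that, for a worst-case predictor, no local problem does. Its proof lifts in the opposite direction.

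Let $W=(V,Y)$, where the covariate $V$ is observed for every unit and may be constant. Fix a law $P_0$ of $W$, $\eps\in(0,1]$, and $\delta\in(0,1)$. Let $\mathcal P$ be the set of laws $P$ that have the same marginal of $V$ as $P_0$ and satisfy $|dP/dP_0-1|\le\delta\eps$. This model may be infinite-dimensional.

\begin{theorem}[Converse]\label{thm:converse}
Let $c=\frac{1+\delta}{1-\delta}$ and suppose that $c\pi^*\le1$. There exist a predictor $q$ and, for each $P\in\mathcal P$, a law of $(X,Y)$ under which $W\sim P$ and $q$ is $c\eps$-accurate, with the following property. For every square-integrable estimator based on $O_1,\dots,O_L$, there is an estimator based on gold-standard data at rate $c\pi^*$ that has the same mean and no larger variance for all $P\in\mathcal P$.
\end{theorem}

Take any submodel of $\mathcal P$ and any Hilbert-valued estimand. Write $\mathcal R_{\mathrm{pred}}$ for the minimax risk in the experiment of Theorem~\ref{thm:converse}, and $\mathcal R_{\mathrm{gold}}(m)$ for the minimax risk with gold-standard data at the common rate $m/L$. Theorems~\ref{thm:gold} and~\ref{thm:converse} together give
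\[
\mathcal R_{\mathrm{gold}}(c\,\neff)\le\mathcal R_{\mathrm{pred}}\le\mathcal R_{\mathrm{gold}}(\neff/c).
\]
The constant $c$ tends to one with $\delta$, uniformly in the sample size and the dimension. Many minimax lower bounds are proved by small perturbations of a single distribution. Each such bound carries over once its perturbations lie in $\mathcal P$.

\section{Computation}

The lift is easy to compute when $T$ is a sum of terms that each read the data once with little memory. A term with $s$ memory states is lifted by multiplying $L$ signed $s\times s$ transition matrices. For example, let $N_w$ count the records equal to $w$, and let $T=\sum_wh_w(N_w)$. Then
\[
T^+=\sum_w\sum_{j=0}^Lh_w(j)\cdot[z^j]\prod_{i=1}^L\big(1-\Lambda_i(\{w\})+\Lambda_i(\{w\})\,z\big),
\]
where $[z^j]$ extracts a coefficient. Estimators of this form achieve optimal sample complexity for entropy and distance to uniformity \cite{valiant}. Likewise, for a coordinatewise rule such as thresholding, coordinate $j$ of \eqref{eq:glift} is $\sum_kF_j^{(k)}(0)\cdot[z^k]\prod_{\xi\in\Xi}(1+\xi_jz)$. This requires only one-dimensional integrals.

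For a black-box $T$ with $\|T\|\le1$, we can use importance sampling. In the setting of \eqref{eq:expansion}, the product measure has total variation at most $(1+2\pi/p)^{|\mathcal M|}$. Therefore $(1+2\pi/p)^{2|\mathcal M|}/\zeta^2$ calls to $T$ compute $T^+$ with mean squared error $\zeta^2$. For countable $\W$, averaging \eqref{eq:acc} over random sign functions $g$ shows that $\P(W\ne\hat W)\le\eps/2$, so $\E|\mathcal M|\le\eps n/2$. At rate $\pi^*$, with $\eps\le\frac12$ and fixed $\zeta$, the typical cost is thus $\exp(O(\eps n\log(1/\eps)))$. Up to the logarithm in the exponent, no method does better.

\begin{theorem}[Black-box lower bound]\label{thm:query}
Let $p\le\eps\le1/16$ and $\rho=e^{-\eps n/1152}$. There exist a predictor, a finite family of distributions $\P_\sigma$ under which it is $\eps$-accurate, and estimators $T_{\sigma,s}$ with values in $\{0,s\}$, for $s\in\{-1,1\}$, such that the following hold.
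\begin{enumerate}
\item[(a)] On gold-standard data from $\P_\sigma$ at rate $\pi^*$, we have $T_{\sigma,s}=s$ with probability at least $1-3\rho$.
\item[(b)] Let $(\sigma,s)$ be uniformly random. An algorithm that sees $O_1,\dots,O_L$ and evaluates $T_{\sigma,s}$ on at most $Q$ adaptively chosen datasets outputs $s$ with probability at most $\frac12+(Q+1)\rho$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:gold}, the sign of $T_{\sigma,s}^+$ equals $s$ with probability at least $1-3\rho$. So the answer can be recovered, but only with exponentially many calls. The case $Q=1$ also shows that any synthetic dataset built from the observations is, for some $\sigma$, at total variation distance at least $1-7\rho$ from a gold-standard one. The data can thus match a larger sample in every squared-error problem without being able to imitate that sample.

\newpage
\appendix

\section{Proofs}

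Theorems~\ref{thm:gold}--\ref{thm:converse} rest on one notion. Let $\nu$ be a probability measure and $\gamma\le1$. We call a random signed measure $\Lambda$ a \emph{$\gamma$-substitute} for $\nu$ if, for every $g\in L^2(\nu)$, the integral $\Lambda g=\int g\,d\Lambda$ converges absolutely almost surely and
\begin{equation}\label{eq:sub}
\E[\Lambda g]=\nu g,\qquad\Var(\Lambda g)\le\gamma\Var_\nu(g).
\end{equation}
Summing over an orthonormal basis extends \eqref{eq:sub} to functions with values in any separable Hilbert space. The Bochner integral exists because $\|g\|\in L^2(\nu)$. Since $\gamma\le1$, we also have
\begin{equation}\label{eq:contract}
\E\|\Lambda g\|^2\le\int\|g\|^2\,d\nu .
\end{equation}
Finally, $|\Lambda|$ almost surely vanishes on any given $\nu$-null set. To see this, apply \eqref{eq:sub} to the indicators of its intersections with a countable generating algebra. Hence changing $g$ on a null set does not change $\Lambda g$.

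\subsection{Proof of Theorem~\ref{thm:gold} (lifting from gold-standard data)}

The first lemma shows that substitutes can be multiplied, even when they are chosen adaptively. The second shows that \eqref{eq:Lambda} is a substitute for one slot.

\begin{lemma}\label{lem:product}
Let $(\F_i)_{i=0}^L$ be a filtration and let $\nu_1,\dots,\nu_L$ be probability measures. Let $\Lambda_i$ be an $\F_i$-measurable signed measure and let $A_i\in\F_{i-1}$. Suppose that, on $A_i$ and conditionally on $\F_{i-1}$, the measure $\Lambda_i$ is a $\gamma$-substitute for $\nu_i$. Let $T$ be $\Hs$-valued and square-integrable under $\nu=\nu_1\otimes\dots\otimes\nu_L$, and define $T^+$ by \eqref{eq:lift}. Then, for every $\theta\in\Hs$,
\[
\E\big[\|T^+-\theta\|^2\,\one_{A_1\cap\dots\cap A_L}\big]\le\|\nu T-\theta\|^2+\gamma\Var_\nu(T).
\]
If every $A_i$ has probability one, then $\E T^+=\nu T$.
\end{lemma}

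\begin{proof}
Let $T_0=T$ and $T_i=\int T_{i-1}(b_i,\cdot)\,\Lambda_i(db_i)$. Thus $T_i$ is an $\F_i$-measurable function of $(b_{i+1},\dots,b_L)$, and $T_L=T^+$. Let $\Hs_i=L^2(\nu_{i+1}\otimes\dots\otimes\nu_L;\Hs)$ and $\Ev_i=A_1\cap\dots\cap A_i$. Let $m_i$ and $v_i$ be the mean and variance of $T_i$ under $\nu_{i+1}\otimes\dots\otimes\nu_L$, and set
\[
\Psi_i=\|m_i-\theta\|^2+\gamma v_i .
\]
We show by induction that, almost surely on $\Ev_i$, we have $T_i\in\Hs_i$ and $\E[\Psi_i\mid\F_{i-1}]\le\Psi_{i-1}$.

Condition on $\F_{i-1}$ and work on $\Ev_i$. By the induction hypothesis, $T_{i-1}$ is a fixed element of $\Hs_{i-1}=L^2(\nu_i;\Hs_i)$. Its Bochner integral against $\Lambda_i$ exists almost surely, and by Fubini's theorem it agrees with $T_i$ almost everywhere. Decompose
\[
T_{i-1}(b,\cdot)=g(b)+h(b),
\]
where $g(b)\in\Hs$ is the mean over the remaining coordinates and $h(b)\in\Hs_i$ has mean zero. Then
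\[
m_{i-1}=\nu_ig,\qquad v_{i-1}=\Var_{\nu_i}(g)+\int\|h\|_{\Hs_i}^2\,d\nu_i,\qquad m_i=\Lambda_ig,\qquad v_i=\|\Lambda_ih\|_{\Hs_i}^2 .
\]
Applying \eqref{eq:sub} to $g$ and \eqref{eq:contract} to $h$ gives
\[
\E[\Psi_i\mid\F_{i-1}]\le\|m_{i-1}-\theta\|^2+\gamma\Var_{\nu_i}(g)+\gamma\int\|h\|_{\Hs_i}^2\,d\nu_i=\Psi_{i-1}.
\]
This completes the induction. Since $\Ev_i\in\F_{i-1}$ and $\Ev_i\subseteq\Ev_{i-1}$, we get $\E[\Psi_i\one_{\Ev_i}]\le\E[\Psi_{i-1}\one_{\Ev_{i-1}}]$. The inequality follows because $\Psi_L=\|T^+-\theta\|^2$. If all $A_i$ have probability one, the same step shows that $(m_i)$ is a square-integrable martingale, so $\E T^+=m_0$.
\end{proof}

\begin{lemma}\label{lem:unit}
Let $q$ be $\eps$-accurate and let $\pi(1+\eps\frac{1-p}p)\le\gamma\le1$. Then the measure \eqref{eq:Lambda} is a $\gamma$-substitute for the law $\nu$ of a gold-standard slot at rate $\pi$.
\end{lemma}

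\begin{proof}
The case $\pi=0$ is trivial, so let $\pi>0$ and $\E[g(W)^2]<\infty$. Applying \eqref{eq:acc} to $\min(|g|,k)$ and letting $k\to\infty$ shows that $q|g|$ is square-integrable. Truncation and Fatou's lemma then extend \eqref{eq:acc} to $g$. Now write
\begin{equation}\label{eq:unit}
\Lambda g=(1-\pi)g(\emp)+\pi\Big\{\kappa g+\Big(\frac Rp-1\Big)(\kappa g-qg)\Big\}.
\end{equation}
The variable $R/p-1$ is independent of $(X,Y)$ and has mean zero and variance $(1-p)/p$. Hence $\E[\Lambda g]=\nu g$ and
\[
\Var(\Lambda g)=\pi^2\Big\{\Var(\kappa g)+\frac{1-p}p\,\E[(\kappa g-qg)^2]\Big\}
\le\pi^2\Big(1+\eps\frac{1-p}p\Big)\Var(g(W))\le\gamma\pi\Var(g(W)).
\]
Conditioning on whether the slot is empty shows that $\pi\Var(g(W))\le\Var_\nu(g)$.
\end{proof}

To prove the theorem, let $\F_i$ be generated by $O_1,\dots,O_i$ and the randomness of the training algorithm, and let $\nu_i$ be the law of $B_i$. Part (b) follows from the two lemmas. Here $A_i$ is the event that $q_i$ is $\eps_i$-accurate, or the whole space if $\pi_i=0$. The variance bound is the case $\theta=\E T(B)$.

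For part (a), each $\Lambda_i$ has total variation at most $1+2/p$, so every $T_i$ is bounded. By \eqref{eq:unit}, we have $\E[\Lambda_ig\mid\F_{i-1}]=\nu_ig$ for every bounded $g$ and every predictor. Thus $(m_i)$ is a martingale. \qed

\subsection{Proof of Corollary~\ref{cor:fixed} (fixed sample sizes)}

We may assume that $T_m$ is square-integrable. Set $L=n+N$, $p=(1-\delta)n/L$, and $\pi=p/(p+\eps(1-p))$. The denominator of $\pi$ is nondecreasing in $p$, so $\pi L\ge(1-\delta)\neff\ge n/2$ and $m\le(1-\delta)\pi L$.

Let $I(B)$ indicate that at least $m$ slots are occupied. Let $T(B)$ be $T_m$ applied to the first $m$ records if $I=1$, and zero otherwise. Put $w=\E I(B)$. Each $\Lambda_i$ gives mass $\pi$ to $\W$ and mass $1-\pi$ to $\emp$, so $I^+=w$ identically. Theorem~\ref{thm:gold}, applied to $T-\theta I$ with target zero, gives
\[
\E\|T^+-w\theta\|^2\le\E\|T(B)-\theta I(B)\|^2=w\,\E\|T_m-\theta\|^2 .
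\]
Let $G=\{\sum_iR_i\le n\}$. Draw $(R_i)$ conditionally on $G$, place labeled points in the slots with $R_i=1$, and fill the other slots with the remaining points, ignoring any labels they have. This reproduces the law of $(O_i)$ given $G$. Hence $\hat T=T^+/w$ has risk at most $\E\|T_m-\theta\|^2/(w\,\P(G))$. The Chernoff bounds $1-w\le e^{-\delta^2\pi L/2}\le e^{-\delta^2n/4}$ and $1-\P(G)\le e^{-\delta^2n/2}$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gauss} (lifting from the Gaussian limit)}\label{app:gauss}

Let $\nu=\Nor(\mu,\Sigma)$, and let $\varphi$ be the density of $\Nor(0,\Sigma)$. Differentiating $F(u)=\int T(z)\varphi(z-u)\,dz$ under the integral gives $T^+=\Lambda T$, where $\Lambda$ has density $\prod_{\xi\in\Xi}(1-\xi^\top\nabla)\varphi$. For each realization of $\Xi$, the ratio $d\Lambda/d\nu$ is a polynomial times the exponential of a linear function, so it belongs to $L^2(\nu)$. Therefore $g\mapsto\Lambda g$ is a continuous functional on $L^2(\nu)$ for each realization. We show that $\Lambda$ is a $\gamma$-substitute for $\nu$.

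For $a\in\R^d$, let $e_a(z)=\exp(a^\top(z-\mu)-a^\top\Sigma a/2)$. Then $\nu e_a=1$ and $\nu(e_ae_b)=\exp(a^\top\Sigma b)$. The mean of $e_a$ under $\Nor(u,\Sigma)$ is $\exp(a^\top(u-\mu))$, so
\[
\Lambda e_a=e^{-a^\top\mu}\prod_{\xi\in\Xi}(1+a^\top\xi).
\]
The collection $\Xi$ is a Poisson process with a finite intensity measure $\Theta$, which satisfies $\int\xi\,d\Theta=\mu$ and $\int\xi\xi^\top d\Theta=S$. For $\psi\in L^1(\Theta)$, conditioning on the number of points gives $\E\prod_{\xi\in\Xi}(1+\psi(\xi))=\exp(\int\psi\,d\Theta)$. Taking $\psi=a^\top\xi$, and then $\psi=(1+a^\top\xi)(1+b^\top\xi)-1$, we obtain
\[
\E[\Lambda e_a]=1,\qquad\E[\Lambda e_a\cdot\Lambda e_b]=\exp(a^\top Sb).
\]
Let $g=\sum_jc_je_{a_j}$ be a finite linear combination, and set $t_k=\sum_jc_ja_j^{\otimes k}$. Then $\E[\Lambda g]=\nu g$. Since $0\preceq S\preceq\gamma\Sigma$ implies $S^{\otimes k}\preceq\gamma^k\Sigma^{\otimes k}$, expanding the exponentials gives
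\[
\Var(\Lambda g)=\sum_{k\ge1}\frac{\langle t_k,S^{\otimes k}t_k\rangle}{k!}
\le\gamma\sum_{k\ge1}\frac{\langle t_k,\Sigma^{\otimes k}t_k\rangle}{k!}=\gamma\Var_\nu(g).
\]
Such combinations are dense in $L^2(\nu)$, by uniqueness of the Laplace transform. Let a sequence $g_j$ of them converge to $g$ in $L^2(\nu)$. By \eqref{eq:contract}, the sequence $\Lambda g_j$ is Cauchy in mean square. By continuity, it converges to $\Lambda g$ for each realization. So it converges to $\Lambda g$ in mean square, and \eqref{eq:sub} passes to the limit. \qed

\paragraph{Fixed sample sizes.} Suppose that we have exactly $n$ labeled and $N\ge n$ unlabeled points. Use Poisson means $(1-\delta)n$ and $(1-\delta)N$, which multiplies $S$ by $(1-\delta)^{-1}$. Draw the two counts conditionally on their not exceeding $n$ and $N$. As in Corollary~\ref{cor:fixed}, conditioning multiplies the risk bound by at most $(1-e^{-\delta^2n/2})^{-2}$.

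\paragraph{Trained predictors.} Split both Poisson samples into $K$ independent folds by thinning, and train the predictor for fold $k\ge2$ on the earlier folds. Let $A_k$ be the event that its matrix $S_k$ satisfies $S_k\preceq\Sigma_k$, for a fixed positive definite $\Sigma_k$. Lemma~\ref{lem:product} applies with $\nu_k=\Nor(\mu,\Sigma_k)$. The precision-weighted average of independent draws from these laws is $\Nor(\mu,(\sum_k\Sigma_k^{-1})^{-1})$. Every estimator based on this Gaussian observation is therefore matched on the event $\bigcap_kA_k$.

\subsection{Proofs of Corollaries~\ref{cor:inf} and~\ref{cor:adapt} (inference and adaptation)}

\paragraph{Confidence sets and other losses.} Let $I=\one\{\theta\in\C\}$. The risk comparison with targets $1$ and $0$ gives $\E(I^+-1)^2\le\P(\theta\notin\C)$ and $\E(I^+)^2\le\P(\theta\in\C)$. Part (a) follows from Markov's inequality. For part (b), let $U=(\Phi\circ T)^+$. By the choice of $\hat a$, we have $\|\Phi(\hat a)-\Phi(\theta)\|\le2\|U-\Phi(\theta)\|$. Moreover, $\E\|U-\Phi(\theta)\|^2\le\E\|\Phi(T)-\Phi(\theta)\|^2$. \qed

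\paragraph{Adaptation.} Let $u=\sqrt{3/\alpha}$. By Markov's inequality, ball $0$ misses $\theta$ with probability at most $u^{-2}$. For $1\le j\le j^*$, Theorem~\ref{thm:gold} applies with $\gamma=2^jp/\pi^*\le2^{j-j^*}$. Thus $\|\E U_j-\theta\|\le r_j$ and $\Var(U_j)\le2^{j-j^*}r_j^2$. By Chebyshev's inequality, ball $j$ misses $\theta$ with probability at most $2^{j-j^*}u^{-2}$. These probabilities sum to at most $3u^{-2}=\alpha$. If none of the balls $0,\dots,j^*$ misses $\theta$, their intersection is nonempty, so $\hat\theta$ and $\theta$ both lie in ball $j^*$. \qed

\subsection{Proof of Theorem~\ref{thm:converse} (converse)}

Write $\pi=\pi^*$ and $h=dP/dP_0-1$, so that $h$ has conditional mean zero given $V$ under $P_0$. A subscript $0$ refers to the case $P=P_0$. We use the relations $1/\pi=(1-\eps)+\eps/p$ and $\pi/p\le1/\eps$.

\paragraph{The construction.} With probability $1-\eps$, a unit is \emph{easy}: draw $W\sim(1+\pi h)P_0$ and set $X=(V,Y)$. With probability $\eps$, it is \emph{hard}: draw $W\sim(1+\pi h/p)P_0$ and set $X=(V,?)$. Both densities lie in $[1-\delta,1+\delta]$, and $W\sim P$ because $(1-\eps)\pi+\eps\pi/p=1$. The predictor returns $W$ on easy units and $P_0(\cdot\mid V)$ on hard ones. Then
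\[
\E[(g(W)-qg(X))^2]\le\eps(1+\delta)\,\E_0[\Var_0(g\mid V)]\le\eps(1+\delta)\Var_0(g)\le c\eps\Var_P(g).
\]
The last step uses the fact that a density ratio of at least $1-\delta$ shrinks variances by a factor of at most $1-\delta$. So $q$ is $c\eps$-accurate.

\paragraph{A substitute for one observation.} Let $G$ be a square-integrable function of one observation $O$. Let $g_1(w)$ be its value on an easy unit with record $w$, averaged over $R$. Let $g_2(w)$ be its value on a hard labeled unit with record $w$. Set $\bar g=(1-\eps)g_1+\eps g_2$. The law of a hard unlabeled observation does not depend on $P$. Therefore
\[
\E_PG-\E_0G=(1-\eps)\pi\,P_0(hg_1)+\eps p\,\frac\pi p\,P_0(hg_2)=\pi\,(P\bar g-P_0\bar g).
\]
Given a gold-standard slot $B_1$ at rate $c\pi$, define
\[
\Lambda'G=\E_0G+c^{-1}\one\{B_1\ne\emp\}\big(\bar g(B_1)-P_0\bar g\big).
\]
This is the integral of $G$ against a signed measure that can be computed without knowing $P$. The previous display shows that $\E_P[\Lambda'G]=\E_PG$. Also,
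\[
\Var_P(\Lambda'G)\le\frac\pi c\int(\bar g-P_0\bar g)^2\,dP\le\frac{\pi(1+\delta)}{c}\Var_0(\bar g)=(1-\delta)\,\pi\Var_0(\bar g).
\]
Let $s_j^2=\Var_0(g_j)$. By the triangle and Cauchy--Schwarz inequalities,
\[
\Var_0(\bar g)\le\big((1-\eps)s_1+\eps s_2\big)^2\le\Big(1-\eps+\frac\eps p\Big)\big((1-\eps)s_1^2+\eps p\,s_2^2\big)\le\frac1\pi\Var_0(G).
\]
The last step conditions on whether the unit is easy, hard and labeled, or hard and unlabeled. The law of $O$ under $P$ has density at least $1-\delta$ with respect to its law under $P_0$, so $(1-\delta)\Var_0(G)\le\Var_P(G)$.

Thus $\Lambda'$ is a $1$-substitute for the law of $O$, for every $P\in\mathcal P$. Applying Lemma~\ref{lem:product} to the $L$ independent slots proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:query} (black-box lower bound)}

Let $\eta=\eps/3$ and $m=\pi^*L$. Since $p\le\eps\le 1/16$, we have $m\ge n/(2\eps)\ge8n$, and so $e^{-\eta^2m/64}\le\rho$. Choose an integer $k\ge L^2/\rho$, and let $\sigma$ range over $\{-1,1\}^k$.

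Under $\P_\sigma$, draw independently a uniform $V\in\{1,\dots,k\}$, a uniform sign $\hat Y$, and $J\sim\mathrm{Bernoulli}(\eta)$. Set $Y=\sigma_V$ if $J=1$ and $Y=\hat Y$ otherwise. Let $X=(V,\hat Y)$ and $W=(V,Y)$, and predict $\hat W=X$. Given $V$, the error probability is $\eta/2$, and the variance of $\one\{Y=1\}$ is $(1-\eta^2)/4$. Since $2\eta/(1-\eta^2)\le\eps$, Section~\ref{sec:binary} shows that the predictor is $\eps$-accurate.

Define the \emph{score} of a dataset as the sum of $y\sigma_v$ over its distinct records $(v,y)$. Let $T_{\sigma,s}$ equal $s$ if the dataset has at most $2m$ records and score at least $\eta m/2$, and zero otherwise.

\paragraph{Part (a).} Two gold-standard records share a value of $V$ with probability at most $L^2/k\le\rho$. There are more than $2m$ records with probability at most $e^{-m/3}\le\rho$. The sum of $y\sigma_v$ over all records is a sum of independent variables in $[-1,1]$, with mean $\eta m$ and variance at most $m$. By Bernstein's inequality, it falls below $\eta m/2$ with probability at most $e^{-\eta^2m/12}\le\rho$. Outside these three events, $T_{\sigma,s}=s$.

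\paragraph{Part (b).} Let $\mathcal K=\{V_i:R_i=J_i=1\}$. The observations are determined by the variables $(V_i,\hat Y_i,J_i,R_i)$ and by $(\sigma_v)_{v\in\mathcal K}$. Conditionally on these and on the randomness of the algorithm, $s$ and the other entries of $\sigma$ are independent uniform signs. The size of $\mathcal K$ is at most a binomial variable with mean $\eta n\le\eta m/8$. Hence $\P(|\mathcal K|>\eta m/4)\le e^{-\eta m/24}\le\rho$.

Run the algorithm with every query answered by zero. Under the conditioning above, its queries and its output are fixed, so the output equals $s$ with probability at most $\frac12$. The score of a query with at most $2m$ records has the form $\sum_vc_v\sigma_v$, where $c_v\in\{-1,0,1\}$ and at most $2m$ coefficients are nonzero. Suppose that $|\mathcal K|\le\eta m/4$. The score can then reach $\eta m/2$ only if $\sum_{v\notin\mathcal K}c_v\sigma_v\ge\eta m/4$. By Hoeffding's inequality, this has probability at most $e^{-\eta^2m/64}\le\rho$.

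Therefore, with probability at least $1-(Q+1)\rho$, the true answer to each of these queries is zero, and the real run coincides with the one just described. The success probability is at most $\frac12+(Q+1)\rho$. \qed

\end{document}
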